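# Polynomial-Time Bayesian Multiple Alignment of Typical Sequences on a Known Phylogeny at Small Constant Mutation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based multiple sequence alignment requires a sum over all the ways in which insertions, deletions and substitutions could have produced the observed sequences. Exact algorithms for this sum are exponential in the number of sequences, and the Monte Carlo methods used in their place come without polynomial bounds. We show that under the Thorne–Kishino–Felsenstein model the problem is tractable on typical data. We assume that the sequences evolved on a known binary tree of any shape, that the branch lengths lie in a fixed interval of small positive numbers, and that the insertion and deletion rates are sufficiently small constants. A sequential algorithm on forests then samples approximately from the posterior over alignments and ancestral sequences, estimates the likelihood to any relative accuracy, and finds a nearly most probable history. Its cost is polynomial, of large fixed degree, in the number of sequences, their mean length and the inverse accuracy. The proof shows that two posterior samples differ only in clusters of logarithmic size, which can be exchanged between them.

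KEY WORDS: statistical alignment; sequential Monte Carlo; phylogenetics; Bayesian inference; average-case complexity.

## 1 Introduction

Statistical alignment treats a multiple sequence alignment as the latent part of a stochastic model of evolution. Its basic model is that of Thorne, Kishino and Felsenstein (1991), known as TKF91. For $n$ sequences of length $m$, the exact likelihood recursions fill a table with about $m^n$ entries (Hein 2001; Lunter et al. 2003). The related problem of labelling a given tree with sequences of least total edit cost is NP-hard (Wang and Jiang 1994).

Practitioners therefore use Markov chain Monte Carlo (Holmes and Bruno 2001; Redelings and Suchard 2005) or progressive approximations (Westesson et al. 2012). Mrzik et al. (2026) review these methods and their cost. Wang, Bouchard-Côté and Doucet (2015) introduced Combinatorial Sequential Monte Carlo (CSMC), which builds a posterior sample by merging the trees of a forest. They ended by suggesting that a sequential construction might give model-based alignment the reach of progressive heuristics. This raises the question of whether any such construction can approximate the posterior in polynomial time.

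Rigorous work on insertions and deletions (indels) on large trees has addressed other tasks. Andoni et al. (2012) estimate the root sequence and a partial alignment on trees of large degree, when the indel probability per site is $O(m^{-2/3}/\log n)$. Fan and Roch (2020) and Legried and Roch (2022) recover an ancestral sequence or a pairwise alignment under dense taxon sampling. Ganesh and Zhang (2019) recover the topology at constant indel rates by a method that avoids alignment. We know of no earlier polynomial bound for the likelihood or the posterior on binary trees with a growing number of leaves.

Our first contribution is such a bound, for data generated by the model on a known topology with short branches and small indel rates (Theorem 2). The thresholds on lengths and rates do not depend on $n$ or $m$. Every branch may thus carry a number of indels proportional to $m$, and distant leaves need not share any homologous residue. The algorithm follows the forest construction of Wang et al. (2015). It merges two clades by aligning their sampled root sequences, as a progressive aligner would. It then releases the ancestral letters one at a time, applying local moves after each release.

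Our second contribution is the structural result behind the bound: two posterior samples differ only in clusters of logarithmic size. Exchanging the clusters on which two samples disagree is a classical device (Jerrum and Sinclair 1989; van den Berg 1993; Houdayer 2001). Galanis and Štefankovič (2026) use it to derive weak Poincaré inequalities for spin systems, and Huang et al. (2024) combine such inequalities with annealing. We borrow this route from clusters to mixing, together with the argument of Peierls (1936).

Three features of alignment require new arguments. Ancestral residues have no fixed coordinates, so the difference between two histories can be described in exponentially many ways. The graph on which residues interact is itself random. Finally, repeated words make misalignment cheap, and they are inherited along the tree.

## 2 Background and notation

### 2.1 Histories

Let $t$ be a rooted binary tree with $n\ge2$ leaves, and fix an alphabet of $q\ge 2$ letters. A *sequence* is a start symbol followed by a finite word, whose positions are called *residues*. An *alignment* of two words is an order-preserving partial matching of their positions. Start symbols are always matched to each other. We call the matched pairs *bonds*.

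In an alignment of sequences, each bond is followed by a *gap* of some type $(d,i)$. This means that $d$ residues of the first sequence and $i$ of the second lie before the next bond, or before the ends. The *size* $d+i$ of a gap may be zero.

A *history* $H$ assigns a sequence to each node of $t$ and an alignment to each edge. It determines which leaf residues are homologous. The *graph* of $H$ has the symbols as vertices, and joins consecutive symbols and bonded symbols. It has degree at most five, and $|H|$ denotes its number of vertices.

We *decorate* each symbol with one flag for each edge of $t$ at its node. The flag is set if the symbol is bonded across that edge. The decorated sequences determine $H$, because the $j$-th flagged symbols on the two sides of an edge are bonded.

### 2.2 Bayesian statistical alignment

The parameter $\theta$ consists of branch lengths $b(e)$, a substitution rate matrix $Q$ with stationary law $p$, and insertion and deletion rates $\lambda<\mu$. The root sequence has geometric length with mean $\lambda/(\mu-\lambda)$ and independent letters of law $p$. This distribution is stationary.

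On an edge of length $b$, put
$$s=e^{-\mu b},\qquad y=\frac{1-e^{-(\mu-\lambda)b}}{\mu-\lambda},\qquad \beta=\frac{\lambda y}{1+\lambda y}.$$
The symbols of the parent have independent fates.

- The start symbol is followed by $j$ new residues with probability $(1-\beta)\beta^j$.
- A residue survives and is followed by $j$ new residues with probability $s(1-\beta)\beta^j$. Its letter changes according to $P_e=e^{bQ}$.
- A residue dies and leaves $j$ new residues with probability $a_j$. Here $a_0=\mu\beta/\lambda$ and $a_j=(1-s-a_0)(1-\beta)\beta^{j-1}$ for $j\ge1$.

New letters are independent with law $p$, and each survivor is bonded to its parent. The probability of a history is therefore
$$\pi(H)=c_\theta\prod_{x\text{ at the root}}\frac{\lambda}{\mu}p(x)\ \prod_e\Big\{\prod_{\text{bonds }xy}s_e(1-\beta_e)P_e(x,y)\prod_{\text{gaps}}\psi_e(d,i)\prod_{\text{new }y}p(y)\Big\}.\tag{1}$$
Here $x,y$ range over residues, $c_\theta$ does not depend on $H$, and
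$$\psi(d,i)=\sum_{j_0+\dots+j_d=i}\beta^{j_0}a_{j_1}\cdots a_{j_d}.$$

If $\mu b\le1/2$, then $\lambda b/2\le\beta\le\lambda b$. Also $1-s-a_0\le\lambda\mu b^2$, since this event requires both a birth and a death. The sum has at most $2^{d+i}$ terms, so
$$(\lambda b/2)^{d+i}\le\psi(d,i)\le(2\mu b)^{d+i}.\tag{2}$$

The data $\mathcal Y$ are the unaligned leaf sequences. From now on, all histories have these leaves. The likelihood is $\mathbb P(\mathcal Y|\theta,t)=\sum_H\pi(H)$, and the posterior is $\bar\pi=\pi/\mathbb P(\mathcal Y|\theta,t)$.

## 3 Methodology

### 3.1 Setup and main result

Fix $\alpha\ge2$ and $g,\nu\in(0,1)$. Let $\Theta$ be the set of parameters satisfying the following condition.

**Assumption 1.** *The off-diagonal entries of $Q$ lie in $[1/\alpha,\alpha]$, all branch lengths lie in $[g^\alpha,g]$, and $\nu/\alpha\le\lambda<\mu\le\nu$.*

The ratio $\lambda/\mu$ may approach one, so the mean sequence length is unrestricted.

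**Theorem 2.** *For all $q$ and $\alpha$ there is $g_0>0$, and for each $g\le g_0$ there is $\nu_0>0$, such that the following holds for each $\nu\le\nu_0$. Let $\mathcal Y$ be generated on any rooted binary tree $t$ with $n$ leaves, under a parameter in $\Theta$ with mean sequence length at most $m$. Let $\varepsilon\in(0,1)$.*

*With probability at least $1-\varepsilon$ the data are such that, for every $\theta\in\Theta$ and $\delta\in(0,1)$, a randomized algorithm with input $(t,\theta,\mathcal Y,m,\varepsilon,\delta)$ returns:*

*(a) a history whose law is within total variation distance $\delta$ of the posterior $\bar\pi$ under $\theta$;*

*(b) with probability at least $1-\delta$, an estimate of $\mathbb P(\mathcal Y|\theta,t)$ with relative error at most $\delta$;*

*(c) with probability at least $1-\delta$, a history $H$ with $\bar\pi(H)\ge(1-\delta)\max\bar\pi$.*

*It uses at most $\{n(m+1)/(\varepsilon\delta)\}^{c}$ operations, where $c$ depends only on $q,\alpha,g,\nu$.*

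We count real arithmetic operations and draws of uniform random variables, with $s_e,\beta_e,P_e$ given. The parameter $\theta$ need not be the one that generated the data.

Below, $C$ denotes constants depending only on $q$ and $\alpha$, and $C'$ denotes constants that may also depend on $g$ and $\nu$. Both may change from line to line.

### 3.2 A sequential algorithm on forests

We merge the clades of $t$ from the leaves upwards. Each forest is given the product of the posteriors of its clades, which is the natural forest extension of Wang et al. (2015). In place of their reweighting step we use a series of move steps, in the spirit of Gilks and Berzuini (2001).

Consider one merge. The pair $F$ of histories already sampled for the two child clades is the *scaffold*. List the symbols at its internal nodes, node by node and from left to right, start symbols included. Let $M$ be their number.

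Let $\Omega_r$ be the set of histories of the merged clade in which the sequence at each of these nodes ends with those of its scaffold symbols that are not among the first $r$ of the list. Flags are not constrained. Thus $\Omega_0\subset\dots\subset\Omega_M$, and $\Omega_M$ contains all histories. Put $\Omega_r=\Omega_M$ for $M<r\le\infty$, and let $\bar\pi_r$ be the posterior conditioned on $\Omega_r$.

In $\Omega_0$ every sequence except that at the new root is fixed. The measure splits into pairwise alignment problems and one problem on a tree with two leaves. Each is a hidden Markov model with two output sequences. Dynamic programming therefore computes $\pi(\Omega_0)$ and samples exactly from $\bar\pi_0$ (Thorne et al. 1991; Holmes and Bruno 2001).

A *$k$-move* selects a connected set of at most $k$ vertices in the graph of a history. It replaces each by a decorated word, possibly empty, with total length at most $k$. Two histories are *$k$-neighbours* if each can be obtained from the other by a $k$-move. Degrees are bounded, so $H$ has at most $|H|e^{Ck}$ neighbours. They can be listed in time polynomial in $|H|$ and $e^k$.

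The *local kernel* for a target stays in place with probability $1/2$. Otherwise it makes a Metropolis–Hastings step whose proposal is uniform over the $k$-neighbours.

**Algorithm 1: Sequential alignment**

```
for each internal node v, children before parents, do
    form the scaffold from the histories kept for the two children
    compute π(Ω_0) and draw K independent particles from π̄_0
    for r = 1, ..., M do
        apply T steps of the local kernel for π̄_r to each particle
        f_r ← fraction of the particles that lie in Ω_{r−1}
    end for
    keep the first particle, and set L_v ← π(Ω_0) / (f_1 ⋯ f_M)
end for
return the history and the estimate L_v obtained at the root
```

The algorithm reports failure if $M$ exceeds a bound $M_{\max}$, if an initial particle grows beyond $Nk$ symbols, or if some $f_r$ vanishes. Here
$$N=\lceil4n(m+1)/\varepsilon\rceil,$$
and the other tuning parameters are chosen in Section 3.5. The estimate $L_v$ is the usual product estimator (Jerrum et al. 1986).

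### 3.3 Overcounting and canonical coordinates

We now fix one merge. By stationarity the merged clade is itself generated by the model. We write $\rho$ for its root and $H_*$ for its true history. The algorithm does not know $H_*$, but the analysis uses it as a coordinate system. The symbols of $H_*$ are called *cells*, the cells at one node form a *line*, and consecutive cells form an *interval*. A function on cells is extended to sets by summation.

A sequence can be laid over a line in many ways. We remove this overcounting by selecting one way, and then show that the selection is stable when histories are spliced.

Define $\Lambda>1$ by $g^\Lambda=\nu g$. The *cost* of an alignment is the number of bonds between unequal letters, plus $\Lambda$ times the number of unmatched residues. The cost of a composition of alignments is at most the sum of their costs.

The *canonical* alignment of two words is the one of least cost. A tie between two alignments goes to the one containing the lexicographically first bond on which they differ. The part of a canonical alignment between two of its bonds, or after a bond, is canonical for the corresponding subwords. Otherwise we could improve it by an exchange.

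Given $H$, align each true sequence canonically with the sequence of $H$ at the same node. If a cell $x$ is matched, let $H(x)$ be the decorated word formed by its partner and the unmatched residues that follow the partner. Otherwise let $H(x)$ be empty. These words determine $H$. The share of $x$ in the cost is
$$\varphi_H(x)=\Lambda\,\big||H(x)|-1\big|+\mathbf 1[x\text{ is matched to a different letter}].$$

A true bond $xy$ is *retained* by $H$ if $H(x)$ and $H(y)$ are nonempty and their first symbols are bonded in $H$. On each edge the retained bonds cut the two lines into *sectors*. A sector consists of the two cells of a retained bond and all later cells before the next retained bond, if there is one. Strictly between the two bonds lie four words, two in $H_*$ and two in $H$. Their total length $z$ is the *size* of the sector. Put
$$\omega_H(x)=\varphi_H(x)+\sum(\Lambda+z),$$
where the sum is over the sectors of size $z>0$ whose initial bond contains $x$.

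A *shift* of a word is an alignment of the word with itself that matches no position to itself. An interval $I$ of true residues is *repetitive* if it has a shift of cost at most $\kappa|I|$. The constant $\kappa=\kappa(q,\alpha)\le1/2$ is fixed in Lemma 9. A shift of a nonempty word leaves a residue unmatched, so repetitive intervals have length at least $\Lambda$. Put
$$\omega_*(x)=\mathbf 1[x\text{ lies in a repetitive interval}]+\Lambda\cdot(\text{total size of the true gaps following the bonds at }x).$$

Now take three histories $H_0,H_1,H_2$, and define the *load*
$$\omega=\omega_*+\omega_{H_0}+\omega_{H_1}+\omega_{H_2}.$$
An interval $I$ is *dense* if $\omega(I)\ge\kappa(|I|+\Lambda)/4$. Consider the union of all dense intervals. Its maximal intervals are *runs*, and its connected components in the graph of $H_*$ are *patches*. Cells outside it are *plain*.

A run $J$ can be covered by dense intervals with no cell covered more than twice. Hence
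$$\omega(J)\ge\kappa(|J|+\Lambda)/8.\tag{3}$$
Repetitive intervals and single cells of load at least $\Lambda$ are dense, so $\omega_*$ vanishes on plain cells.

The bonds retained by all three histories cut the two lines of an edge into *stretches*, in the same way as for sectors. A stretch is *simple* if it consists of two cells, each carrying a single symbol in all three histories.

**Lemma 3.** *(a) Suppose that $\omega(I)\ge\Lambda$, and that the interval $I$ without its first cell has a shift of cost at most $2\omega(I)$. Then $I$ is dense.*

*(b) Every stretch is simple or lies in one patch.*

*Proof.* (a) If the shortened interval is repetitive, then $|I|-1\le\omega(I)$. Otherwise $\kappa(|I|-1)\le2\omega(I)$. Since $1+\Lambda\le2\omega(I)$, both cases give density.

(b) If the sectors starting at the initial bond have size zero in all three histories, the stretch is simple. Otherwise both initial cells lie in a sector of positive size. So does every later cell of the stretch, since it either has no true bond on this edge or has one that some history fails to retain. The two intervals of a sector of positive size are dense. Thus no cell of the stretch is plain, and the initial bond joins its two intervals. □

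In particular, a plain cell carries a single symbol with all flags set in each history. Its load counts the histories in which its letter is wrong.

A *hybrid* is formed by choosing one of $H_*,H_0,H_1,H_2$ at every cell, with the same choice throughout each patch, and concatenating the chosen words along each line.

**Lemma 4.** *(a) A hybrid $G$ is a history. On a simple stretch its alignment is a single bond. On any other stretch its alignment is that of the chosen history.*

*(b) For every cell $x$, the canonical word $G(x)$ is the chosen word. If $H_j$ is chosen at $x$, then $\omega_G(x)=\omega_{H_j}(x)$.*

*(c) Suppose that the sequences of $H_0,H_1,H_2$ at a node share their last $j$ symbols, ignoring flags, and that $H_*$ is never chosen. Then $G$ shares these symbols. The symbol preceding them, if any, is that of the history chosen at one particular cell, which does not depend on the choices.*

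*Proof.* (a) By Lemma 3(b), the two sides of each stretch contain equally many flagged symbols, and these pair up as stated. The canonical alignment at a leaf is the identity, so the leaf sequences are unchanged.

(b) On a given line, let $\mathsf A$ match each cell to the first symbol of its chosen word. Suppose that $\mathsf A$ differs from the canonical alignment $\mathsf A'$. Choose a common bond, at a cell $x$, after which they differ before the next common bond. Let $I$ run from $x$ up to, but not including, the cell $x'$ of that next bond. If there is no such bond, let $I$ run to the end of the line.

Between these bonds, $\mathsf A$ has cost at most $\omega(I)$, and hence so does $\mathsf A'$. They differ there, so one of them leaves a residue unmatched and $\omega(I)\ge\Lambda$. Composing one with the inverse of the other gives a shift of $I\setminus\{x\}$ of cost at most $2\omega(I)$. By Lemma 3(a), $I$ is dense, so a single history is chosen on it.

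The cell $x'$, if present, is either plain or in the same patch. It is therefore matched in that history too. Between $x$ and $x'$, both $\mathsf A$ and $\mathsf A'$ are then parts of canonical alignments, so they agree. This is a contradiction. The claim about $\omega_G$ follows, since by (a) the sectors of $G$ are those of the chosen histories.

(c) Let $n_i(x)$ count the symbols of $H_i$ in the words to the right of the cell $x$. Suppose that $n_i(x)\le j$ and $n_i(x)<n_{i'}(x)$. Let $y>x$ be the first cell with $n_i(y)=n_{i'}(y)$, and put $I=(x,y]$.

Align the concatenated words of $H_i$ and $H_{i'}$ on $I$ from their right ends. The matched letters lie in the common suffix, so the cost is
$$\Lambda\{n_{i'}(x)-n_i(x)\}\le\varphi_{H_i}(I)+\varphi_{H_{i'}}(I).$$
In particular $\omega(I)\ge\Lambda$. Composing with the two canonical alignments gives an alignment of $I$ with itself, of cost at most $2\omega(I)$. It is a shift, because a fixed cell $x'$ would give $n_i(x'-1)=n_{i'}(x'-1)$. Hence $[x,y]$ is dense, and $x$ and $x+1$ lie in one run.

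Split the line into pieces, each a run or a plain cell. We have shown that at the right end of a piece, the three counts agree as soon as one of them is at most $j$. Take the leftmost piece where this happens. Each later piece has the same length and letters in all three histories. The piece itself contains the rest of the last $j+1$ symbols, as far as they exist, and these all come from the history chosen on it. □

### 3.4 Analysis of one merge

Extend the scaffold $F$ to a history $H_0$ as follows. At $\rho$, use the true sequence. On each of the two edges below $\rho$, compose the true alignment with the canonical alignment at the child. Then $H_0\in\Omega_0$. Take $H_1,H_2\in\Omega_r$.

A cell is *active* if it lies in a patch or has positive load. All four histories agree at inactive cells. A *cluster* is a connected component of the active cells, using the true bonds and the edges within runs. The triple is *$k$-good* if $|\mathcal C|+\omega(\mathcal C)\le k$ for every cluster $\mathcal C$. In that case the words of any hybrid on one cluster have total length at most $k$.

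**Lemma 5.** *Exchanging the words of $H_1$ and $H_2$ on a union of clusters gives two histories in $\Omega_r$. It preserves the load and the product $\pi(H_1)\pi(H_2)$. If the triple is $k$-good, then replacing the words of $H_1$ on one cluster by those of $H_0$ or $H_2$ gives a $k$-neighbour of $H_1$.*

*Proof.* Membership in $\Omega_r$ and preservation of the load follow from Lemma 4. Each nontrivial factor of (1) involves one symbol, lies within a patch, or belongs to the bond of a simple stretch. Such a bond either lies within a cluster or has an inactive end. Each factor therefore stays in its history or moves to the other one.

The words on a run form an interval in every hybrid. This interval is nonempty because the run contains an initial cell of a stretch. A true bond between active cells either belongs to a simple stretch, or joins the same two runs as the initial bond of its stretch. Initial bonds are present in every hybrid. The symbols on a cluster are therefore connected, both before and after the replacement. □

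The main estimate is the following. Its proof is in the appendix.

**Proposition 6.** *Under the hypotheses of Theorem 2, there are a constant $A_1$ and a set of true histories, called typical, with the following properties. Neither depends on $\theta$.*

*(a) Typical histories have at most $N$ cells, and*
$$\mathbb P(|H_*|\le N\text{ and }H_*\text{ is not typical})\le3N^{-2}.$$

*(b) Fix a typical $H_*$, and let $0\le r\le\infty$, $\tau\ge1$ and $\ell\ge4\log N$. Draw $F$ from the product of the posteriors of the child clades. Given $F$, draw $H_1,H_2$ independently from the law proportional to $\pi^\tau$ on $\Omega_r$. Then the triple is $A_1\ell$-good with probability at least $1-3Ne^{-\ell}$.*

The exponent $\tau$ is needed only for Theorem 2(c). Small clusters give both mixing and overlap between consecutive targets.

**Proposition 7.** *Fix a typical $H_*$ and a scaffold. Let $\varpi$ be the law proportional to $\pi^\tau$ on $\Omega_r$. Let $\zeta$ be the probability that two independent draws from $\varpi$ fail to form a $k$-good triple with $H_0$.*

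*(a) Start from a law whose density with respect to $\varpi$ is at most $B$. After $T$ steps of the local kernel, the total variation distance from $\varpi$ is at most*
$$B\,(N^2e^{Ck}/T+\zeta)^{1/2}.\tag{4}$$

*(b) If $\tau=1$, $1\le r\le M$ and $\zeta\le1/2$, then $\bar\pi_r(\Omega_{r-1})\ge e^{-C'k}/N$.*

*Proof.* (a) Let $0\le f\le B$, and let $H_1^{\mathcal C}$ be $H_1$ after the exchange on $\mathcal C$. Exchanging all clusters in turn carries $H_1$ to $H_2$ in at most $N$ steps. By Lemma 5, each step preserves the clusters and the probability of the pair. The Cauchy–Schwarz inequality gives
$$\mathbb E[(f(H_1)-f(H_2))^2;\text{good}]\le N\,\mathbb E\Big[\sum_{\mathcal C}(f(H_1)-f(H_1^{\mathcal C}))^2;\text{good}\Big].$$

For $G\ne G'$, consider the event that the triple is good, $H_1=G$, and $H_1^{\mathcal C}=G'$ for some $\mathcal C$. This cluster is unique. Exchanging it shows that the probability of the event is symmetric in $G,G'$, so it is at most $\min\{\varpi(G),\varpi(G')\}$. If the probability is positive, then $G$ and $G'$ are $k$-neighbours with at most $Nk$ symbols each. The local kernel $P$ then satisfies
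$$\varpi(G)P(G,G')\ge\frac{\min\{\varpi(G),\varpi(G')\}}{2Nke^{Ck}}.$$
Writing $\mathcal E(f)=\langle f,(I-P)f\rangle_\varpi$, we obtain
$$\operatorname{Var}_\varpi f\le N^2e^{Ck}\mathcal E(f)+\zeta B^2.$$

Let $f_j$ be the density after $j$ steps, so that $0\le f_j\le B$. Since $P$ is lazy and reversible, $\operatorname{Var}f_j-\operatorname{Var}f_{j+1}\ge\mathcal E(f_j)$. Some $j<T$ therefore has $\mathcal E(f_j)\le B^2/T$. As $\operatorname{Var}f_T\le\operatorname{Var}f_j$, the bound (4) follows.

(b) The set $\Omega_{r-1}$ fixes one more symbol than $\Omega_r$. For a good triple, take the cell that controls this symbol in Lemma 4(c). If it is inactive, then $H_1\in\Omega_{r-1}$ already. Otherwise replace its cluster by the words of $H_0$. This gives a $k$-neighbour of $H_1$ in $\Omega_{r-1}$, whose weight is at least $e^{-C'k}\pi(H_1)$ by (1) and (2).

Histories carrying at least half the mass of $\Omega_r$ can be mapped in this way. Each image has at most $Nke^{Ck}$ preimages, which proves the bound. □

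### 3.5 Proof of the main result

The expected number of cells in the whole tree is at most $2n(m+1)$. By Markov's inequality and Proposition 6(a), all clades have typical true histories with probability at least $1-\varepsilon/2-3n/N^2\ge1-\varepsilon$. Fix such an outcome. What follows holds for every $\theta$ and $\delta$.

*Parts (a) and (b).* Put $\eta=\delta/(10n)$, and first consider a merge whose scaffold has exactly the product posterior law. Choose $\ell_1\ge4\log N$ of order $\log(N/\delta)$ such that, with $k_1=\lceil A_1\ell_1\rceil$ and $M_{\max}=Nk_1$,
$$6N(M_{\max}+1)e^{-\ell_1}\le\eta.$$
By Proposition 6(b) and Markov's inequality, outside a set of scaffolds of probability $\eta$, the triple is $k_1$-good with conditional probability at least $1/2$ for every $r\le M_{\max}$. For such scaffolds $M\le M_{\max}$. By Proposition 7(b), each $\bar\pi_{r-1}$ has density at most $B=Ne^{C'k_1}$ with respect to $\bar\pi_r$.

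Put $\eta'=\eta/(BM_{\max})$ and $K=\lceil\eta'^{-2}\log(2M_{\max}/\eta)\rceil$. Choose a larger $\ell_2$ of order $\log(N/\delta)$, set $k=\lceil A_1\ell_2\rceil$, and then choose $T$ polynomial in $N/\delta$, so that
$$\{3N(M_{\max}+1)+K\}e^{-\ell_2/2}\le\eta,\qquad B\,(N^2e^{Ck}/T+e^{-\ell_2/2})^{1/2}\le\eta'/M_{\max}.$$
Outside a further set of scaffolds of probability $\eta$, Proposition 7(a) applies at every stage with $\zeta\le e^{-\ell_2/2}$. An oversized initial particle then occurs with probability at most $\eta$.

Markov kernels contract total variation, so the errors of the stages add. Ignoring the stop for oversized particles, each particle at stage $r$ has law within $\eta'$ of $\bar\pi_r$. A merge thus adds at most $4\eta$ to the errors of its two independent inputs. This proves (a), with error at most $\delta/2$.

The particles are independent given the scaffold. By Hoeffding's inequality, all $f_r$ at the last merge are within $2\eta'$ of $\bar\pi_r(\Omega_{r-1})\ge1/B$, except with probability $\eta$. Each then has relative error at most $2\eta/M_{\max}$. Part (b) follows from the identity
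$$\mathbb P(\mathcal Y|\theta,t)=\pi(\Omega_0)\Big/\prod_{r=1}^M\bar\pi_r(\Omega_{r-1}).$$

No particle has more than $Nk+M_{\max}Tk$ symbols, and $e^k$ is polynomial in $N/\delta$. The total cost is therefore polynomial.

*Part (c).* Take $k=\lceil A_1\ell\rceil$ and $\zeta=3Ne^{-\ell}\le1/2$, and call a history *small* if it has at most $Nk$ symbols. By (1) and (2), there is $\Gamma=C'Nk$ such that at most $e^\Gamma$ histories are small, and each has weight at least $e^{-\Gamma}\max\pi$.

Let $\varpi_\tau$ be proportional to $\pi^\tau$ on all histories. By Proposition 6(b), for each $\tau\ge1$ some scaffold makes the failure probability in Proposition 7 at most $\zeta$. In particular, small histories have mass at least $1-\zeta$. On these histories,
$$\varpi_\tau(H)/\varpi_{\tau+1/\Gamma}(H)\le\{\max\pi/\pi(H)\}^{1/\Gamma}\le e.$$

Start from the output of (a). Raise $\tau$ in steps of $1/\Gamma$ until it exceeds $\{\Gamma+\log(4/\delta)\}/\delta$, and apply $T$ local steps at each value. Each stage adds an error of at most
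$$\zeta+2e(N^2e^{Ck}/T+\zeta)^{1/2}.$$
The number of stages is polynomial in $N$, $k$ and $1/\delta$. We can therefore take $\ell=O(\log(N/\delta))$ and polynomial $T$ so that these errors, plus one more $\zeta$, total at most $\delta/4$. At the final $\tau$, small histories of weight below $(1-\delta)\max\pi$ have mass at most $e^\Gamma(1-\delta)^\tau\le\delta/4$. □

## 4 Conclusion and discussion

On a known topology, with short branches and sufficiently small constant indel rates, typical instances of TKF91 alignment can be solved to arbitrary accuracy in polynomial time. In this regime the suggestion of Wang et al. (2015) is borne out: a sequential construction over forests can reproduce the model-based posterior. The procedure differs from progressive alignment in that it revises earlier decisions, and revisions of logarithmic size are enough.

The result is a statement about complexity. Our thresholds are very small and the degree of the polynomial is very large, so we make no claim about the practical performance of Algorithm 1. The proof needs indels to be much rarer than substitutions, and it uses the lower bound on branch lengths to break up inherited repeats.

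Several questions remain open. The theorem evaluates the likelihood at all parameters in $\Theta$, but it does not bound the mixing time of a sampler over these parameters or over topologies. We also do not know how long the branches can be before the problem becomes hard, or whether moves of bounded size would suffice.

## Appendix: Proof of Proposition 6

Write $\gamma=\log(1/g)$. We first take $\gamma$ large in terms of $q$ and $\alpha$. We then take $\Lambda$ large in terms of $g$, which is the meaning of $\nu\le\nu_0$. The constants $A$ and $A'$ may depend on $g$ but not on $\Lambda$.

### A.1 Typical histories

A *walk* on the cells has two kinds of steps. It may cross a true bond, with length $1$, or jump $j\ne0$ positions along a line, with length $1+\log|j|$. For a nonempty set $R$ of cells, let $\operatorname{sp}(R)$ be one plus the least length of a walk visiting all of $R$. Then $|R|\le\operatorname{sp}(R)$, and $\operatorname{sp}(R)\le2|Z|$ whenever $R$ lies in a connected set $Z$.

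A walk is given by its start and a list of instructions. Each instruction names one of at most three tree edges, or a jump. One more bit for each visited cell specifies $R$. Since $2e^{-4}(3+2\sum_{j\ge1}j^{-4})<1/2$, we have
$$\sum_Re^{-4\operatorname{sp}(R)}\le|H_*|.\tag{5}$$

**Lemma 8.** *Fix a starting node and position, and a list of instructions of total length $L$. If the walk can be carried out in $H_*$, let $W$ be the total size of the gaps following the distinct bonds that it crosses. Then*
$$\mathbb E[g^{-\Lambda W/2};\text{ the walk can be carried out}]\le C^L.$$

*Proof.* Generate for each edge an infinite list of independent fates, of which $H_*$ uses an initial segment. This keeps all bonds and can only enlarge gaps, so it suffices to treat the infinite alignments.

Record bonds as pairs of positions. On each edge they form a renewal process in $\mathbb Z^2$, and different edges are independent. By (2), the step $\sigma=(d+1,i+1)$ has probability
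$$\varrho(\sigma)=s(1-\beta)\psi(d,i)\le(2g^\Lambda)^{d+i}.$$

Let $h(z)$ be the probability that $z$ is a bond of a given edge. The *record* of a walk lists the distinct bonds crossed and the step following each. If these are $z_1<\dots<z_j$ and $\sigma_1,\dots,\sigma_j$ on an edge, that edge contributes
$$h(z_1)\varrho(\sigma_1)\,h(z_2-z_1-\sigma_1)\varrho(\sigma_2)\cdots h(z_j-z_{j-1}-\sigma_{j-1})\varrho(\sigma_j)\tag{6}$$
to the probability of the record.

The walk may return between two known bonds, where a nonempty gap can be forced. To handle this we smooth $h$. Put $\phi(j)=(1+j^2)^{-1}$ and
$$\tilde h(z)=\sum_{v\in\mathbb Z^2}h(v)\,\phi(z_1-v_1)\,\phi(z_2-v_2),$$
where subscripts now denote coordinates. Then $\tilde h\ge h$ and $\tilde h(z-\sigma)\le3^{d+i+2}\tilde h(z)$.

At most one bond has a given first coordinate. Hence, for fixed $v_1$,
$$\sum_{v_2}h(v)\le1,\qquad\sum_{v_2}h(v)h(V-v)\le h(V).$$
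The first bound gives $\sum_{z_2}\tilde h(z)\le C$. Next expand $\tilde h(z)\tilde h(Z-z)$ with summation variables $v$ and $V-v$. Sum over $z_2$, then $v_2$, then $v_1$. Since $\phi*\phi\le C\phi$, the second bound gives
$$\sum_{z_2}\tilde h(z)\tilde h(Z-z)\le\sum_Vh(V)\,(\phi*\phi)(Z_1-V_1)\,(\phi*\phi)(Z_2-V_2)\le C\tilde h(Z).$$
The same bounds hold with the coordinates interchanged.

Give each record the weight obtained by replacing $h$ with $\tilde h$ in (6), multiplying over the edges, and multiplying by $g^{-\Lambda W/2}$. Crossing a new bond either appends a factor $\tilde h(z)\varrho(\sigma)$, or replaces a factor $\tilde h(Z)$ by $\tilde h(z)\varrho(\sigma)\tilde h(Z-z-\sigma)$. The earlier record determines the place of this change and one coordinate of $z$. Summing over the other coordinate and over $\sigma$ multiplies the weight by at most
$$C\sum_{d,i\ge0}(6g^{\Lambda/2})^{d+i}\le C.$$
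There are at most $L$ crossings, and the empty record has weight one. □

Let $R^+$ be the set of cells within $\Lambda$ positions of a cell of $R$ on the same line.

**Lemma 9.** *The constant $\kappa$ can be chosen so that the following holds. Condition on the true alignments, but not on the letters. For any set $R$, the number $X$ of cells of $R^+$ in repetitive intervals satisfies $\mathbb E\,e^{X/A}\le Ae^{|R|}$.*

*Proof.* Let $\bar p<1$ bound the entries of $e^Q$ for all $Q$ allowed by Assumption 1. It also bounds the entries of $p$, and of $e^{bQ}$ for $b\ge1$.

Suppose first that an interval of length $j$ has independent letters, all of whose probabilities are at most $\bar p$. If it is repetitive, discard the unequal bonds of a shift of cost at most $\kappa j$. What remains matches equal letters and omits at most $\kappa j$ positions on each side. There are at most $\{\sum_{i\le\kappa j}\binom ji\}^2$ such matchings.

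The bonds of a shift form disjoint paths on the positions, because a shift preserves order. A given matching therefore joins equal letters with probability at most $\bar p^{(1-\kappa)j}$. For small $\kappa$, the interval is repetitive with probability at most $e^{-2c_0j}$, where $c_0=c_0(q,\alpha)>0$.

Put $D=\lceil g^{-\alpha}\rceil$. Colour the nodes with $\chi=\chi(D)$ colours so that nodes of equal colour are more than $2D$ edges apart. Reveal the lines of one colour in order of depth. A line of depth less than $D$ comes first and has independent letters of law $p$. For any other line, no earlier line descends from its $D$-th ancestor. Given that ancestor and the earlier lines, its letters are independent with probabilities at most $\bar p$. Disjoint intervals of one colour and total length $j$ are therefore all repetitive with probability at most $e^{-2c_0j}$.

Cover the $X$ cells by a minimal family of repetitive intervals. This family splits into two families of disjoint intervals. Hence some disjoint repetitive intervals of one colour, all meeting $R^+$, have total length at least $X/(2\chi)$. Summing over such families gives
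$$\mathbb E\,e^{c_0X/(2\chi)}\le\chi\Big(1+\sum_{j\ge\Lambda}je^{-c_0j}\Big)^{(2\Lambda+1)|R|}\le\chi e^{|R|}$$
for large $\Lambda$. □

Let $S(R)$ count the true bonds that touch $R$ and join unequal letters. Put $\ell_0=4\log N$. We call $H_*$ *typical* if $|H_*|\le N$ and, for all nonempty $R$,
$$\omega_*(R^+)\le A\{\operatorname{sp}(R)+\ell_0\},\qquad S(R)\le C\operatorname{sp}(R)/\gamma+\ell_0.\tag{7}$$

**Lemma 10.** *For suitable constants in (7), Proposition 6(a) holds.*

*Proof.* Condition on the alignments, with $|H_*|\le N$, and generate the letters from the root down. Each bond joins unequal letters with conditional probability at most $Cg$. Hence
$$\mathbb E\,e^{\gamma S(R)/2}\le(1+C\sqrt g)^{3|R|}\le e^{|R|}.$$
By Markov's inequality and (5), the second bound in (7) holds for all $R$, except with probability $Ne^{-\ell_0}$. Lemma 9 controls the repetitive part of $\omega_*(R^+)$ in the same way.

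For the gaps, apply Lemma 8 to the at most $N^2$ possible starts and to all instruction lists. Except with probability $N^2e^{-\ell_0}$, every walk satisfies
$$\Lambda W\le C(1+L)+\ell_0.$$

Let $w$ be the gap part of $\omega_*(R^+)$. At most $w/\Lambda$ cells contribute to it. Extend a shortest walk through $R$ so that it visits these cells and crosses their bonds in both directions. Its length is at most $\operatorname{sp}(R)+Cw(\log\Lambda)/\Lambda$, and $w\le2\Lambda W$. For large $\Lambda$ it follows that $w\le C\{\operatorname{sp}(R)+\ell_0\}$. The three exceptional probabilities total at most $3N^{-2}$. □

### A.2 A Peierls inequality

Fix a typical $H_*$. A *region* is a nonempty union of patches and active plain cells. For a region $R$, let $\partial R$ be the number of true bonds from $R$ to active cells outside $R$. By (3), both $|R|$ and the total length of the words of any hybrid on $R$ are at most $C\omega(R)$.

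For a hybrid $G$, define $c_G(R)$ as the number of its unequal bonds touching the words on $R$, plus $\Lambda$ times the number of unset flags in these words. Write $c_G^e(R)$ for the contribution of the edge $e$. Write $c_F(R)$ for the contribution to $c_{H_0}(R)$ of the edges of the scaffold.

A bond leaving $R$ belongs to a simple stretch, and its outer letter can vary only if that cell is active. Thus two hybrids that agree on $R$ have costs differing by at most $\partial R$, on any set of edges. Also, a nonempty true gap lies in the same patch as the bond preceding it, so
$$c_{H_*}(R)\le S(R)+\omega_*(R).$$
Put
$$E(R)=S(R)+\omega_*(R)+\partial R.$$

**Lemma 11.** *For every region $R$ and each $j\in\{0,1,2\}$,*
$$\omega_{H_j}(R)\le C\{c_{H_j}(R)+E(R)\},\qquad c_{H_0}(R)\le C\{c_F(R)+E(R)\}.$$

*Proof.* Let $G$ be the hybrid equal to $H_j$ on $R$ and to $H_*$ elsewhere. Let $d_u$ be the sum of $\varphi_G$ over the line at $u$. By Lemma 4(b), this is the least cost of aligning the sequences of $G$ and $H_*$ at $u$, and $\sum_ud_u=\varphi_{H_j}(R)$.

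For an edge $e$ from $u$ to a child $v$, we claim that
$$d_u\le d_v+c_G^e(R)+c_{H_*}^e(R).\tag{8}$$
Build an alignment at $u$, one stretch of $e$ at a time. If the stretch has no cell of $R$ at $u$, use the identity, at no cost. Otherwise compose the alignment of $G$ along $e$, the canonical alignment at $v$, and the true alignment along $e$. By Lemma 3(b), the costs on $e$ used in this way are all counted in (8). This proves the claim.

From each internal node, follow the path that goes to the left child and then always to the right child until it reaches a leaf. These paths are edge-disjoint, and $d_v=0$ at the leaves. Summing (8) along them gives
$$\varphi_{H_j}(R)\le c_G(R)+c_{H_*}(R).\tag{9}$$

Next consider a sector of $H_j$ that starts in $R$ and has size $z>0$. It lies in $R$ and is also a sector of $G$. Its four interior words are joined in a cycle by four alignments. Let $c$ be their total cost. If no residue were unmatched, the first interior true bond would be retained. Hence $c\ge\Lambda$.

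Composing around the cycle aligns one of the true interior words, $I$, with itself at cost at most $c$. This is a shift, since a fixed position would again give a retained bond. Therefore $|I|\le c/\kappa+\omega_*(I)$. Each of the four words has length at most $|I|+c/\Lambda$, so
$$\Lambda+z\le C\{c+\omega_*(I)\}.$$
Each line meets at most three edges. Summing over the sectors and using (9) proves the first inequality.

For $j=0$ we have $d_\rho=0$, and the paths from the other nodes lie in the scaffold. Thus $\varphi_{H_0}(R)\le c_F(R)+E(R)$. On an edge $e$ from $\rho$ to a child $v$, the definition of $H_0$ gives $c_G^e(R)\le c_{H_*}^e(R)+d_v$, stretch by stretch. The second inequality follows. □

**Lemma 12.** *In the setting of Proposition 6(b), with probability at least $1-3Ne^{-\ell}$, every region satisfies*
$$\omega(R)\le C_1\{\omega_*(R)+\partial R+\operatorname{sp}(R)/\gamma+\ell\},\tag{10}$$
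*where $C_1$ depends only on $q$ and $\alpha$.*

*Proof.* Condition on $F$. Fix any nonempty set $R$ of cells and any assignment $\mathbf w$ of decorated words to it, of total length $|\mathbf w|$. Consider the histories $H\in\Omega_r$ with words $\mathbf w$ on $R$ for which there is $G\in\Omega_r$ such that:

- the canonical words of $G$ are those of $H_0$ on $R$ and those of $H$ elsewhere;
- $\log\{\pi(G)/\pi(H)\}>C\{\operatorname{sp}(R)+|\mathbf w|\}+\ell$.

The map $H\mapsto G$ is injective. Since $\tau\ge1$, these histories have probability at most $\exp[-C\{\operatorname{sp}(R)+|\mathbf w|\}-\ell]$. For large $C$ we have $\sum_{\mathbf w}e^{-C|\mathbf w|}\le2^{|R|}$. By (5), the union over $R$ and $\mathbf w$ has probability at most $Ne^{-\ell}$.

Exclude this event for $H_1$ and for $H_2$. Exclude also the corresponding event for $F$, defined using the product of the weights of the two clades and replacement by the true words.

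Now let $R$ be a region, and let $G$ be $H_1$ with its words on $R$ replaced by those of $H_0$. By Lemma 4, $G$ lies in $\Omega_r$ and has the required canonical words. Only the factors of (1) that touch $R$ change.

By Assumption 1 and (2), the product of these factors for a hybrid of cost $c$ on $R$ lies between $g^{\alpha c}e^{-C\omega(R)}$ and $g^{c}e^{C\omega(R)}$. Therefore
$$\gamma\,[c_{H_1}(R)-\alpha\{c_{H_0}(R)+\partial R\}]-C\omega(R)\le\log\frac{\pi(G)}{\pi(H_1)}\le C\{\operatorname{sp}(R)+\omega(R)\}+\ell.$$
The same inequality holds for $H_2$. It also holds with $c_F$ and $c_{H_*}$ in place of $c_{H_1}$ and $c_{H_0}$.

Put
$$\Xi=\omega_*(R)+\partial R+\{\operatorname{sp}(R)+\omega(R)\}/\gamma+\ell.$$
By (7), $E(R)\le C\Xi$. The inequality for $F$ gives $c_F(R)\le C\Xi$, and Lemma 11 gives $c_{H_0}(R)\le C\Xi$. The inequalities for $H_1$ and $H_2$ then bound their costs by $C\Xi$. A second use of Lemma 11 yields $\omega(R)\le C\Xi$. For large $\gamma$, the term $\omega(R)/\gamma$ can be absorbed on the left. □

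### A.3 From the Peierls inequality to small clusters

The rest of the proof is deterministic, and we assume (7) and (10). The constant $A$ is large, so these two inequalities cannot simply be combined. We first show that patches are far apart on average, and then that wrong letters cannot bridge the distances between them.

A *frame* is a connected set $Z$ of cells that is a union of patches and plain cells. Let $w(Z)$ be the load of its patches and $a(Z)$ the number of its plain cells. By (3), it has at most $Cw(Z)/\Lambda$ runs, of total length at most $Cw(Z)$.

Put $\xi=(\log\Lambda)/\Lambda$. Every nonempty $B\subset Z$ with $|B|\le Cw(Z)/\Lambda$ satisfies
$$\operatorname{sp}(B)\le1+2a(Z)+C\xi w(Z).\tag{11}$$
To see this, take a spanning tree of $Z$ containing all the edges within runs, and tour its smallest subtree containing $B$. Cut the runs of this subtree at its branch points and at the cells of $B$. There are at most $Cw(Z)/\Lambda$ pieces. A piece of $j$ edges is crossed by one jump, of length at most $1+\log\Lambda+j/\Lambda$. The remaining edges number at most $a(Z)+Cw(Z)/\Lambda$, which proves (11).

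Choosing $B$ so that $B^+$ covers the runs, we deduce from (7) that
$$\omega_*(Z)\le CA\{a(Z)+\xi w(Z)+\ell\}.\tag{12}$$

**Lemma 13.** *There is $A'$ such that every frame satisfies $w(Z)\le A'\{a(Z)+\ell\}$.*

*Proof.* Let $A'$ be a large multiple of $A$, and let $Z$ maximize $w(Z)-A'a(Z)$. It suffices to prove the bound for this frame, and we may assume that it contains a patch. Write $w=w(Z)$ and $a=a(Z)$.

Split the active plain cells into components under the true bonds. Let $U$ be the union of the components bonded to a patch of $Z$. Let $R$ consist of $U$ and the patches of $Z$. Every bond counted in $\partial R$ joins a component $V$ of $U$ to a patch outside $Z$.

A set connected by bonds is a tree and meets each line at most once. If $V$ has $j$ such bonds, they therefore reach $j$ different runs, each of load at least $\kappa\Lambda/8$. Adding $V$ and these patches to $Z$ gives another frame. Maximality implies $j\kappa\Lambda/8\le A'|V|$. Hence
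$$\partial R\le CA'|U|/\Lambda.$$

Since $Z\cup U$ is connected, $\operatorname{sp}(R)\le C(w+a+|U|)$. By (10) and (12),
$$w+|U|\le CA(a+\ell)+C\Big(A\xi+\frac{A'}{\Lambda}+\frac1\gamma\Big)(w+|U|).$$
For large $\gamma$ and then large $\Lambda$, the last term is at most $(w+|U|)/2$. Taking $A'\ge2CA$ completes the proof. □

*Proof of Proposition 6(b).* Fix a cluster $\mathcal C$. Let $w$ be the load of its patches and $n_p\le Cw/\Lambda$ their number. We first show that $w\le CA'\ell$, assuming $w>0$.

The *level* of a plain cell of $\mathcal C$ is its distance to the patches along bonds between active cells. A *$j$-component* is a component, under bonds, of the cells of level greater than $j$. Any two such components, at the same or different levels, are nested or disjoint. Put $\epsilon_1=1/(4C_1)$, and call a component $V$ *light* if $\partial V\le\epsilon_1|V|$.

Let $m_j$ be the total size of the $j$-components that lie in no light $i$-component with $i\le j$. The bonds counted in $\partial V$ for a $0$-component end in patches, so $m_0\le Cw$.

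For $j\ge1$, a component $V$ counted in $m_j$ has more than $\epsilon_1|V|$ bonds to cells of level exactly $j$. These cells are counted in $m_{j-1}$, and each has at most three bonds. Thus $m_{j-1}\ge(1+\epsilon_1/3)m_j$. For an integer $J$ to be chosen, this gives
$$m_J\le C(1+\epsilon_1/3)^{-J}w.\tag{13}$$

Attribute each cell of level at most $J$ to a nearest patch. Form a graph whose vertices are the patches and the $J$-components. Join two vertices when a bond joins cells that belong to them or are attributed to them. This graph is connected, and no two $J$-components are adjacent.

A minimal subtree containing all the patches therefore uses fewer than $n_p$ of the $J$-components and fewer than $2n_p$ edges. Each of these edges can be realized with at most $2J$ cells of level at most $J$.

Let $U$ be the union of the maximal light $i$-components, $i\le J$, that contain one of the selected $J$-components. These maximal components are disjoint and fewer than $n_p$, and $\partial U\le\epsilon_1|U|$. The patches, the connecting cells, the selected $J$-components and $U$ together form a frame. Its number $a$ of plain cells satisfies
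$$|U|\le a\le4Jn_p+m_J+|U|.\tag{14}$$

Suppose that $U$ is nonempty. Apply (11) with one cell from each of its maximal light components, and tour each component from that cell. This gives $\operatorname{sp}(U)\le1+4a+C\xi w$. The set $U$ is a region with $\omega_*(U)=0$. For $\gamma\ge16C_1$, inequality (10) yields
$$|U|\le|U|/4+a/4+C(\xi w+\ell).$$
This also holds when $U$ is empty. Combining it with (13) and (14), we obtain
$$a\le C\{J/\Lambda+(1+\epsilon_1/3)^{-J}+\xi\}\,w+C\ell.$$

Choose $J$, and then $\Lambda$, so large that the coefficient of $w$ is at most $1/(2A')$. Lemma 13 gives $w\le A'(a+\ell)$, and hence $w\le CA'\ell$.

Finally, apply (10) to the whole cluster. Here $\partial\mathcal C=0$, $\omega_*(\mathcal C)\le w$, and $\operatorname{sp}(\mathcal C)\le2|\mathcal C|\le C\omega(\mathcal C)$. For large $\gamma$ we conclude that
$$|\mathcal C|+\omega(\mathcal C)\le C(w+\ell)\le A_1\ell.$$
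This holds for every cluster on the event of Lemma 12. □
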